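\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\COST}{\mathrm{COST}}
\newcommand{\DIST}{\mathrm{DIST}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{Average Sensitivity of Hierarchical $k$-Median Clustering:\\ A Short Proof by Perturbing and Sorting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A hierarchical clustering should be cheap at every level and should change little when a random data point is removed. Li, He, Bai and Peng (2025) state that hierarchical Euclidean $k$-median admits expected approximation ratio $O(d\log\Lambda\,(1+\varepsilon)^k)$ with average sensitivity $O(k\ln n/\varepsilon)$. We give a short, self-contained proof of the stronger bounds $O(d\log\Lambda)$ and $O(k)$. The algorithm multiplies each cell count of a quadtree by a random factor and then sorts once. Its analysis consists of one coupling and one counting argument. Our bounds imply theirs for all $\varepsilon=O(\ln n)$, and no algorithm can satisfy their statement beyond this range. The change of algorithm is also necessary: we show that the cost bound fails for the original one.
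\end{abstract}

\section{Introduction}

\emph{Hierarchical clustering} describes a dataset at all resolutions at once. In the \emph{hierarchical $k$-median problem} \citep{plaxton,lin}, the input is a set $P\subseteq\mathbb{R}^d$ of $n$ points. The output is a list of centers $c_1,\dots,c_n$ and a list of partitions $\cP_1,\dots,\cP_n$ of $P$. Each partition comes from the previous one by splitting one cluster, and the $k$ clusters of $\cP_k$ are served by $c_1,\dots,c_k$. For every $k$, the total distance from the points to their centers should be close to the optimal $k$-median cost. \citet{clnss} obtain expected ratio $O(d\log\Lambda)$, where $\Lambda$ measures the spread of the data, by running a greedy algorithm on a randomly shifted quadtree.

A second requirement is stability, since a hierarchy that is rearranged by the loss of one record is hard to rely on. \emph{Average sensitivity} \citep{vy,py} measures the expected change of the output when a uniformly random point is deleted. \citet{lhbp} address both requirements by replacing each greedy step with the exponential mechanism. Their main theorem (their Theorem~3.1) asserts the bounds in the middle column below for all $k$ and $\varepsilon>0$.

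\begin{center}
\begin{tabular}{lcc}
\toprule
 & \citet{lhbp} & Theorem~\ref{thm:main}\\
\midrule
Expected approximation ratio & $O(d\log\Lambda\,(1+\varepsilon)^k)$ & $8d(1+\log_2\Lambda)$\\
Average sensitivity & $O(k\ln n/\varepsilon)$ & $8k-7$\\
Probability of the excluded event & $k/n^2$ & $0$\\
Running time & $O(dn\log\Lambda+n^3)$ & $O(dn\log\Lambda+n^2)$\\
\bottomrule
\end{tabular}
\end{center}

\subsection{Our Results}

(1) We prove the bounds in the right column from first principles (Section~\ref{sec:alg}). The algorithm has no parameter $\varepsilon$, and it meets all the bounds of the middle column simultaneously for every $0<\varepsilon=O(\ln n)$.

(2) Our statement departs from the printed one in two respects: the algorithm is different, and $\varepsilon$ is limited to $O(\ln n)$. Both departures are forced (Section~\ref{sec:lower}). For every fixed $\varepsilon>0$, the algorithm of \citet{lhbp} exceeds the asserted cost by an exponential factor on some inputs, with probability tending to one. For $\varepsilon/\ln n\to\infty$, the asserted sensitivity is impossible for any algorithm. We also show that our bound $O(k)$ is optimal.

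\medskip\noindent\textbf{Comparison to the work of \citet{lhbp}.}
Theirs is the only earlier argument for these bounds that we know of. It follows the algorithm round by round, with one induction for sensitivity and another for cost. In each round it compares two Gibbs distributions with different weights, normalizing constants and random temperatures. It also relies on the tail bound for the exponential mechanism, a lemma of \citet{ky} on random parameters, and the optimality of greedy on trees \citep{clnss}. We need none of these. All our randomness is drawn at the start, and the $k$-th partition is certified by at most $2(k-1)$ cells. Deleting one of the $m$ points of a cell disturbs that cell with probability at most $2/m$, so each certifying cell contributes a constant to the sensitivity.

\subsection{Other Related Work}

\noindent\textbf{Clustering on Trees.}
We take the shifted tree, and the assignment of points to their lowest labelled ancestors, from \citet{clnss}, who also obtain their hierarchy by sorting subtrees by benefit. Scoring a node by its size times its scale and descending through the best children to find a center is due to \citet{fll}. They prove a constant ratio on the tree for a given $k$, and add Laplace noise to the counts for privacy. A similar descent through balls appears in \citet{mp}. The heavy and light terminology is that of \citet{st}.

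\medskip\noindent\textbf{Stability by Perturbation.}
Our random factors amount to exponential noise on the logarithms of the counts. Coupling noise so that a perturbed score usually does not move at all is the idea behind the lazy leader algorithms of \citet{kv}. Perturbing once and keeping the top $k$ items is familiar from private selection \citep{qsz}. The average sensitivity of flat Euclidean clustering was studied by \citet{yi}.

\section{Preliminaries}

\noindent\textbf{Input and $k$-Median Cost.}
As in the tree construction of \citet{lhbp}, the input is a set $P\subseteq\{0,\dots,\Lambda\}^d$ of $n\ge2$ points, with $\Lambda$ given. We round $\Lambda\geq2$ up to a power of two. (Appendix~\ref{app:variants} treats arbitrary point sets of aspect ratio $\Lambda$.) Let $\COST(P,C)=\sum_{p\in P}\min_{c\in C}\norm{p-c}$, and let $\OPT(P,k)$ be its minimum over sets $C\subseteq\mathbb{R}^d$ of at most $k$ points. By projection, the minimum is attained inside $[0,\Lambda]^d$.

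\medskip\noindent\textbf{Average Sensitivity.}
The distance between $\cP=\{P_1,\dots,P_k\}$ and $\cP'=\{P'_1,\dots,P'_k\}$ is
$|\cP\triangle\cP'|=\min_\pi\sum_{j}|P_j\triangle P'_{\pi(j)}|$, where $\pi$ ranges over permutations. Let $\cP_k$ and $\cP_k^{(p)}$ be the $k$-th partitions that an algorithm returns on $P$ and on $P\setminus\{p\}$. Its \emph{average sensitivity} at level $k$ is
\[
\frac1n\sum_{p\in P}d_{\mathrm{EM}}\bigl(\cP_k,\cP_k^{(p)}\bigr),
\]
where the earth mover's distance $d_{\mathrm{EM}}$ is the minimum of $\E|\cP_k\triangle\cP_k^{(p)}|$ over all couplings. For $k=n$, the second partition consists of $n-1$ singletons and an empty part. We always have $1\le|\cP_k\triangle\cP_k^{(p)}|\le2n$, and the value is $1$ if the partitions agree apart from $p$.

\medskip\noindent\textbf{The Shifted Tree.}
Draw $\sigma$ uniformly from $[0,\Lambda)^d$. Put $L=1+\log_2\Lambda$ and $s_\ell=2\Lambda/2^\ell$ for $0\le\ell\le L$. The \emph{cells} of level $\ell$ are the cubes $s_\ell(z+[0,1)^d)-\sigma$ with $z\in\mathbb{Z}^d$. The cells that meet $P$ form a tree $T$ under inclusion, called the $2$-RHST of $P$. Its root contains $[0,\Lambda]^d$. Each leaf contains exactly one point of $P$, with which we identify it. Every node counts as its own ancestor.

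For a node $v$ of level $\ell\ge1$, let $n_v=|P\cap v|$, and give the edge above $v$ the weight $w_v=\sqrt d\,s_\ell$. Write $\DIST_T$ for the resulting path metric and $\COST_T$ for the $k$-median cost in this metric. The parent of a node $u$ has diameter $2w_u$, and the weights halve at each level. Hence, if $p,q\in P$ lie in $u$ and in a sibling of $u$ respectively,
\begin{equation}\label{eq:dist}
\norm{p-q}\le 2w_u\le\DIST_T(p,q)\le4w_u .
\end{equation}
For $\ell\ge1$, each coordinate of $\sigma$ is uniform modulo $s_\ell$. A union bound over the coordinates gives, for fixed $x,y\in\mathbb{R}^d$,
\begin{equation}\label{eq:cut}
\Pr[x,y\text{ lie in different cells of level }\ell]\le\norm{x-y}_1/s_\ell\le\sqrt d\,\norm{x-y}/s_\ell .
\end{equation}

\begin{fact}\label{fact:paths}
If every internal node of a rooted tree with $m$ leaves picks one child, then exactly $m-1$ non-root nodes are unpicked.
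\end{fact}
Indeed, the picked edges divide the nodes into $m$ downward paths, one ending at each leaf. These paths start at the root and at the unpicked non-root nodes.

\section{A Sorting Algorithm with Low Average Sensitivity}\label{sec:alg}

Algorithm~\ref{alg:sort} gives each node $v$ a score that is at least $w_vn_v$ and has mean $2w_vn_v$. The scores are almost surely distinct, so we ignore ties.

\begin{algorithm}[ht]
\caption{\textsc{Perturb and Sort}}\label{alg:sort}
\KwIn{A set $P\subseteq\{0,\dots,\Lambda\}^d$}
Draw $\sigma$ and build $T$.

Give each non-root node $v$ the score $Y_v=w_vn_v/\sqrt{U_v}$, where the $U_v$ are independent and uniform in $(0,1]$.

At each internal node, call the child of largest score \emph{heavy} and the other children \emph{light}.

Let $v_1$ be the root, and let $v_2,\dots,v_n$ be the light nodes in decreasing order of score.

Let $c_j$ be the leaf reached from $v_j$ by following heavy children.

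For each $k$, form $\cP_k=\{P_1,\dots,P_k\}$ by putting $p$ in $P_j$ if $v_j$ is its lowest ancestor among $v_1,\dots,v_k$.

\KwOut{$c_1,\dots,c_n$ and $\cP_1,\dots,\cP_n$}
\end{algorithm}

There are $n-1$ light nodes by Fact~\ref{fact:paths}. In $\cP_k$ we have $c_j\in P_j$ for all $j\le k$, because the path from $v_j$ to $c_j$ has only heavy nodes after $v_j$. Adding $v_k$ to $v_1,\dots,v_{k-1}$ takes points from just one cluster, that of the lowest ancestor of $v_k$ among these nodes. So the output is a valid hierarchy. Let $S_k=\{c_1,\dots,c_k\}$.

\begin{theorem}\label{thm:main}
Algorithm~\ref{alg:sort} runs in time $O(dn\log\Lambda+n^2)$. For every $k\in\{1,\dots,n\}$, its average sensitivity at level $k$ is at most $8k-7$, and $\cP_k=\{P_1,\dots,P_k\}$ satisfies
\[
\E[\COST_T(P,S_k)]\le\E\Bigl[\sum_{j=1}^k\sum_{p\in P_j}\DIST_T(p,c_j)\Bigr]\le8d(1+\log_2\Lambda)\cdot\OPT(P,k).
\]
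In particular, for every $0<\varepsilon=O(\ln n)$, it has expected ratio $O(d\log\Lambda\,(1+\varepsilon)^k)$ and average sensitivity $O(k\ln n/\varepsilon)$.
\end{theorem}

By \eqref{eq:dist}, the same bound holds for the Euclidean cost. We also recover Corollary~3.2 of \citet{lhbp} without the factor $(1+\varepsilon)^k$; the short deduction is in Appendix~\ref{app:cor}.

\begin{corollary}\label{cor:max}
Algorithm~\ref{alg:sort} satisfies
$\displaystyle\E\Bigl[\max_{k<n}\frac{\COST_T(P,S_k)}{\OPT(P,k)}\Bigr]=O(d\log\Lambda\log(dn\Lambda))$.
\end{corollary}

\subsection{Proof of Theorem~\ref{thm:main}: Sensitivity}

\begin{lemma}[Sensitivity]\label{lem:sens}
The average sensitivity of Algorithm~\ref{alg:sort} at level $k$ is at most $8k-7$.
\end{lemma}

\begin{proof}
For $k\in\{1,n\}$ it equals $1$, so let $1<k<n$. In the run on $P$, let $W$ consist of $v_2,\dots,v_k$ and their heavy siblings. Then $|W|\le2(k-1)$. Fix $p\in P$, and use primes for the run on $P\setminus\{p\}$. We give both runs the same shift, so $T'$ is $T$ without the nodes whose only point is $p$.

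\medskip\noindent\textbf{The coupling.}
Let $v$ be a non-root node of $T$. If $p\notin v$, set $U'_v=U_v$. If $p\in v$, put $q_v=(1-1/n_v)^2$ and \emph{refresh} $v$ with probability $1-q_v\le2/n_v$, using an independent coin. If $v$ is refreshed, draw $U'_v$ uniformly from $(q_v,1]$. Otherwise set $U'_v=q_vU_v$. The $U'_v$ are then independent and uniform in $(0,1]$, as required.

Since $n_v-1=\sqrt{q_v}\,n_v$, a node that is not refreshed is present in $T'$ and has $Y'_v=Y_v$. A refreshed node either disappears or has $Y'_v\le w_vn_v\le Y_v$. Thus no score increases.

\medskip\noindent\textbf{Only $W$ matters.}
Suppose that no node of $W$ is refreshed. Then the heavy nodes in $W$ stay heavy, so $v_2,\dots,v_k$ stay light, with unchanged scores. Let $u$ be any other light node of $T'$, and let $h$ be its heavy sibling in $T'$. Neither is among $v_2,\dots,v_k$. As they are siblings, at least one of them is light in $T$, and so equals $v_t$ for some $t>k$. Therefore
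\[
Y'_u=\min(Y'_u,Y'_h)\le\min(Y_u,Y_h)\le Y_{v_t}<Y_{v_k}.
\]
It follows that $v'_j=v_j$ for all $j\le k$, so the two partitions agree apart from $p$.

\medskip\noindent\textbf{Averaging.}
Given $\sigma$, the set $W$ is independent of the coins. A union bound yields
\[
d_{\mathrm{EM}}\bigl(\cP_k,\cP_k^{(p)}\bigr)\le1+2n\cdot\E\Bigl[\sum_{v\in W:\,p\in v}\frac2{n_v}\Bigr].
\]
The set $W$ does not depend on $p$, and each $v$ contains $n_v$ points. So the average of the right side over $p\in P$ is $1+4\,\E|W|\le8k-7$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}: Utility}

\begin{lemma}[Cost in terms of scores]\label{lem:cost}
Let $C$ be a nonempty set of at most $k$ points of the root cell, and let $M$ be the set of nodes that contain no point of $C$. Then
\[
\sum_{j=1}^k\sum_{p\in P_j}\DIST_T(p,c_j)\;\le\;4\sum_{t>k}Y_{v_t}\;\le\;4\sum_{v\in M}Y_v .
\]
\end{lemma}

\begin{proof}
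For $p\in P_j\setminus\{c_j\}$, let $u$ be the first light node after $v_j$ on the path from $v_j$ down to $p$. By the definition of $P_j$, we have $u=v_t$ for some $t>k$. The center $c_j$ lies in the heavy sibling of $u$, so $\DIST_T(p,c_j)\le4w_u$ by \eqref{eq:dist}. Each $u$ arises from at most $n_u$ points, and $w_un_u\le Y_u$. This proves the first inequality.

For the second, let every internal node pick a child, choosing one outside $M$ whenever possible. The nodes outside $M$ form a subtree containing the root. This subtree has at most $k$ leaves, because its leaves are disjoint cells that meet $C$. By Fact~\ref{fact:paths}, it contains at most $k-1$ of the $n-1$ unpicked non-root nodes of $T$. So at least $n-k$ of them lie in $M$.

Map each unpicked non-root node to itself if it is light, and to its picked sibling if it is heavy. This is an injection into the light nodes, and it does not increase scores. Hence $\sum_{v\in M}Y_v$ is at least the sum of the $n-k$ smallest light scores, which is $\sum_{t>k}Y_{v_t}$.
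\end{proof}

Now fix an optimal solution $C\subseteq[0,\Lambda]^d$. Then $M$ depends only on $\sigma$, and $\E[U_v^{-1/2}]=2$. If the level-$\ell$ cell of a point $p$ is in $M$, then $p$ and its nearest center in $C$ lie in different cells of that level. By \eqref{eq:cut},
\begin{align*}
\E\sum_{v\in M}Y_v=2\,\E\sum_{v\in M}w_vn_v
&=2\sum_{p\in P}\sum_{\ell=1}^L\sqrt d\,s_\ell\Pr[\text{the level-$\ell$ cell of $p$ is in }M]\\
&\le2dL\cdot\OPT(P,k).
\end{align*}
Together with Lemma~\ref{lem:cost}, this gives the cost bound.

\subsection{Proof of Theorem~\ref{thm:main}: Time Complexity}

As usual, arithmetic operations and uniform samples take unit time. Each level of $T$ is built from the previous one in time $O(dn)$, by splitting the point lists along one coordinate after another. The tree has $O(nL)$ nodes, so one traversal finds all scores, heavy children and centers in time $O(nL)$. Sorting takes time $O(n\log n)$. The leaves below $v_k$ form an interval in depth-first order, so $\cP_k$ is obtained from $\cP_{k-1}$ in time $O(n)$. The total is $O(dn\log\Lambda+n^2)$, and Theorem~\ref{thm:main} is proved. \qed

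\section{Lower Bounds: Why the Original Statement Must Be Amended}\label{sec:lower}

This section is not used in the proof of Theorem~\ref{thm:main}. We first consider Algorithm~2 of \citet{lhbp}. In round $t$, with $g(x)=\COST_T(P,S_{t-1}\cup\{x\})$, it draws a temperature
\[
\lambda\in\Bigl[\frac{\varepsilon\min_{x\in P} g(x)}{6\ln n},\ \frac{\varepsilon\min_{x\in P} g(x)}{3\ln n}\Bigr]
\]
and chooses $c_t=x$ with probability proportional to $e^{-g(x)/\lambda}$.

\begin{lemma}[Cost of the exponential mechanism]\label{lem:counter}
Fix $\varepsilon>0$ and an integer $k\ge2+12/\varepsilon$. For all large $n$, there is an input with $d=k$, $\Lambda=2^n$ and $\OPT(P,k)\le n^2$ on which this algorithm has $\COST_T(P,S_k)\ge2^n$ with probability $1-O(k/\sqrt n)$.
\end{lemma}

\begin{proof}
Let $e_1,\dots,e_k$ be the standard basis, and let $P=A\cup F$, where
\[
A=\{je_k:0\le j\le n-k\},\qquad F=\{\Lambda e_1,\dots,\Lambda e_{k-1}\}.
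\]
The centers $F\cup\{0\}$ cost at most $n^2$. For every shift, each point of $F$ is alone in its level-$1$ cell. So its tree distance to every other point is the diameter $\Delta\ge\Lambda$ of $T$.

Let $t\in\{1,2\}$ and suppose that $S_{t-1}\subseteq A$. Any choice of $c_t$ leaves at least $k-2$ points of $F$ unchosen. Thus $\min g\ge(k-2)\Delta$, and $\lambda\ge2\Delta/\ln n$. Moreover, $g(x)\le g(y)+\Delta$ for all $x\in A$ and $y\in F$. For $t=1$ this holds because $g(x)\le(n-1)\Delta=g(y)$. For $t=2$ it holds because $g(x)\le\COST_T(P,S_1)=g(y)+\Delta$.

Hence each $y\in F$ is at most $e^{\Delta/\lambda}\le\sqrt n$ times as likely to be chosen as each $x\in A\setminus S_{t-1}$. So $c_t\in F$ with probability at most $k\sqrt n/(n-k)$. With probability $1-O(k/\sqrt n)$, both $c_1$ and $c_2$ therefore lie in $A$. In that case $S_k$ omits a point of $F$, and this point alone costs $\Delta\ge2^n$.
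\end{proof}

On this input the asserted bound $O(d\log\Lambda\,(1+\varepsilon)^k)\cdot\OPT(P,k)$ is $O(n^3)$. So it fails even after an event of probability $k/n^2$ is excluded. The gap is in the proof of Lemma~3.8 of \citet{lhbp}, where the induction hypothesis for $P$ is applied to $P$ with a subtree removed.

We turn to the range of $\varepsilon$. The average sensitivity is always at least $1$, so the bound $O(k\ln n/\varepsilon)$ at $k=1$ already forces $\varepsilon=O(\ln n)$. There is a similar obstruction at larger $k$.

\begin{lemma}[Sensitivity of any approximation algorithm]\label{lem:omega}
Let $m\ge k\ge2$ and $n=2m+k-1$. Suppose that an algorithm satisfies
$\E\sum_{j\le k}\sum_{p\in P_j}\norm{p-c_j}\le\gamma\log\Lambda\cdot\OPT(P,k)$
on all one-dimensional inputs of $n$ or $n-1$ points, with $\gamma$ independent of $\Lambda$. Then its average sensitivity at level $k$ is at least $(k-1)/4$ on some input of $n$ points.
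\end{lemma}

\begin{proof}
Let $P=A\cup B\cup F$, where $A=\{1,\dots,m\}$, $B=D+A$ and $F=\{2jD^2:1\le j<k\}$. Let $D\to\infty$ with the other parameters fixed, so that $\log\Lambda=O(\log D)$.

On $P$ the optimum is $O(D)$. Every partition other than $A\cup B$ together with singletons costs $\Omega(D^2)$. After a point of $F$ is deleted, the optimum is $O(1)$, and every partition other than $A$, $B$ and singletons costs $\Omega(D)$. By Markov's inequality, the algorithm returns these two partitions with probability $1-o(1)$. Their distance is at least $m$, since $A\cup B$ must be matched to a set of size at most $m$. The average sensitivity is thus at least $(1-o(1))(k-1)m/n$, and $m/n>1/3$.
\end{proof}

\appendix

\section{Proof of Corollary~\ref{cor:max}}\label{app:cor}

We use the grouping argument of \citet{clnss}. For $k<n$ we have $1\le\OPT(P,k)\le n\sqrt d\,\Lambda$. Grouping the values of $k$ by $\lfloor\log_2\OPT(P,k)\rfloor$ therefore gives $O(\log(dn\Lambda))$ groups. Since $\COST_T(P,S_k)$ is nonincreasing in $k$, every ratio in a group is at most twice the ratio at the smallest $k$ of that group. Bound the maximum over the groups by the sum, and apply Theorem~\ref{thm:main} to each term. \qed

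\section{Two Variants}\label{app:variants}

\noindent\textbf{Points off the grid.}
Let $P\subseteq\mathbb{R}^d$ have largest and smallest pairwise distances $D_{\max}$ and $D_{\min}$, and put $\Lambda=D_{\max}/D_{\min}$. The ratio $O(d(1+\log\Lambda))$ and the sensitivity $O(k)$ persist even if the algorithm computes these scales from its input. Take $\mathbb{R}^d$ as the root, draw $\sigma$ from $[0,D_{\max})^d$, and use the sides $s_\ell=D_{\max}/2^{\ell-1}$ for $\ell\geq1$, stopping once $\sqrt d\,s_\ell<D_{\min}$. Inequalities \eqref{eq:dist} and \eqref{eq:cut} still hold.

At most four points change $D_{\max}$ or $D_{\min}$ when deleted. They add at most $8$ to the average sensitivity, and the coupling of Lemma~\ref{lem:sens} applies to all other points. For the cost, move each optimal center to its nearest point of $P$. This gives a set $C\subseteq P$ with $\COST(P,C)\le2\,\OPT(P,k)$. There are at most $1+\log_2\Lambda$ levels with $s_\ell\ge D_{\min}$, and each contributes at most $d\cdot\COST(P,C)$ to $\E\sum_{v\in M}w_vn_v$, as before. The remaining levels together contribute nothing for $p\in C$ and at most $2\sqrt d\,D_{\min}$ for $p\notin C$, hence at most $2\sqrt d\,\COST(P,C)$ in all.

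\medskip\noindent\textbf{A tail bound on every tree.}
Theorem~\ref{thm:main} bounds the expected cost without excluding any event. At sensitivity $O(k\log n)$, one can have a high-probability bound for each fixed shift as well. Use the scores $Y_v=w_vn_vU_v^{-1/\alpha}$, where $\alpha=2+4\lceil\theta+\log_2n\rceil$ and $\theta$ is uniform in $[0,1]$. With $\theta$ shared between the runs, a deletion changes $\alpha$ with probability $O(1/n)$, which adds $O(1)$ to the sensitivity. Otherwise the proof of Lemma~\ref{lem:sens} applies with $q_v=(1-1/n_v)^\alpha\geq 1-\alpha/n_v$, and gives $1+4\alpha(k-1)$. The bound on the expected cost is unchanged, because $\alpha\ge2$.

Now fix $T$, $\theta$ and $k<n$, and let $C\subseteq P$ be an optimal set of $k$ centers in $T$. Then $\COST_T(P,C)=2\sum_{v\in M}w_vn_v$. By Lemma~\ref{lem:cost}, our cost is at most $2Z\cdot\COST_T(P,C)$, where $Z$ is the average of $U_v^{-1/\alpha}$ over $v\in M$ with weights $w_vn_v$. Jensen's inequality gives $\E[Z^{\alpha/2}]\le2$, so $\Pr[Z>2]\le2^{1-\alpha/2}\le1/n^2$. Thus, with probability at least $1-1/n^2$, the cost is at most four times the optimum on $T$.

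\end{document}
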